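# Linear Speedup for Federated Policy Gradient with Any Minority of Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

When $f$ of $N$ federated agents are adversarial, optimal sample complexities scale as $1/N+f^2/N^2$, so linear speedup appears to end at $f=\sqrt N$. We show that an adversary can enforce this rate at a chosen horizon but cannot sustain it. We give a policy gradient method for general parametrizations that knows neither $f$ nor the horizon. Under gradient domination and after a burn-in, its error summed up to round $T$ is
$$O\Big(\frac{\ln T}{N-f}+\frac{f^2}{N^2}\ln^2 N\Big).$$
This holds for every $f<N/2$, and for every $f<N$ if one honest agent is known. The adversarial term does not grow with $T$. For policy evaluation we determine the optimal coefficient of $\ln T$ exactly: it equals that of a server that is told who is honest. Our lower bounds match up to the factor $\ln^2N$, and a variant of the method matches them up to constants when $f=\Theta(N)$ and $f\le N/3$.

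## 1 Introduction

Policy gradient (PG) methods improve a parametrized policy using sampled trajectories, and they need many of them. Federated Reinforcement Learning (FRL) spreads this work over $N$ agents. Its main promise is linear speedup, meaning that each agent does a $1/N$ share of the sampling.

Some agents may be Byzantine: they collude and send arbitrary messages. Ganesh et al. (2024) proved that their algorithm Res-NHARPG converges globally against $f<N/2$ such agents, using $\tilde O(\epsilon^{-2}(1/N+f^2/N^2))$ trajectories per agent. The term $f^2/N^2$ matches a lower bound of Alistarh et al. (2018). It suggests that when a constant fraction of the agents is adversarial, a large federation is little better than a single agent.

That lower bound, however, chooses a new instance and a new attack for each horizon. A federation that keeps learning faces one environment and one set of adversaries. This paper studies what they can achieve over the whole run.

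**Related Works:**

**1. Global convergence of PG.** Ding et al. (2022) derive gradient domination from Fisher non-degeneracy. Fatkhullin et al. (2023) obtain $\tilde O(\epsilon^{-2})$ sample complexity with a normalized Hessian-aided recursion. Ganesh et al. (2024) observe that the error of this recursion is an average of bounded martingale differences. We use both the recursion and this observation.

**2. Fixed-horizon Byzantine rates.** The factor $1/N+f^2/N^2$ appears in convex optimization (Alistarh et al., 2018; Yin et al., 2018), bandits (Mitra et al., 2022) and tabular RL (Chen et al., 2023). Maity and Mitra (2026) give nearly matching bounds for robust federated Q-learning. Methods based on momentum (Karimireddy et al., 2021; Farhadkhani et al., 2022) also have an adversarial term that decays at the same rate as the statistical term.

**3. One corruption budget for many estimates.** The closest work is Kane et al. (2024). There, a fixed set of corrupted sensors reports successive blocks of a random vector, and the total online error is close to the offline robust error. The idea that one budget must cover many estimates is theirs. Their guarantee requires a small corrupted fraction and loses a factor that grows with the number of blocks, so it does not determine our coefficient of $\ln T$.

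**4. Learning whom to trust.** Reputation weights (Awerbuch and Kleinberg, 2008) and spot checks (Gorbunov et al., 2022) rely on feedback that an honest party observes or recomputes. Our server has no such feedback. It trains on its own later answers, in the spirit of temporal-difference learning (Sutton, 1988), using the regression updates of Gentile (2003) and Kivinen and Warmuth (1997).

**Main Contributions:** We answer the following question.

*For how long can a fixed set of adversaries deny a federation its linear speedup?*

1. We give a PG method whose cumulative error has the leading term $\ln T/(N-f)$, plus a term independent of $T$ (Theorem 4.3). Summing the optimal fixed-horizon rates would give $(1/N+f^2/N^2)\ln T$.
2. Our aggregator matches the average of the honest agents in the leading constant (Theorem 4.5 and Corollary 4.6). In the long run, Byzantine agents do no more harm than absent ones.
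3. We prove lower bounds on the total cost and on the duration of an attack. We also show that a server without memory must pay $\Omega(f^2N^{-2}\ln T)$ (Theorem 4.7).

## 2 Problem Setup

Each agent has an independent copy of a Markov decision process (MDP). Trajectories have a fixed length $H$, and the objective is
$$J(\theta)=\mathbb E_{\pi_\theta}\sum_{j<H}\gamma^j r(s_j,a_j),\qquad\theta\in\mathbb R^d .$$

A trusted server communicates with $N\ge2$ agents in rounds and samples no trajectories itself. An unknown set $\mathcal G$ of $n=N-f$ agents, fixed at the start, is honest. The other agents know the MDP and the algorithm. They see everything generated so far, including current honest messages, but not future randomness.

We write $\alpha=f/N$. The letters $C,c$ denote positive absolute constants.

The server's task is a sequence of estimation problems of the following form.

**Definition 2.1 (Query).** A query has an unknown target $g\in\mathbb R^d$, a size $m\in\mathbb N$, and reports $x^{(1)},\dots,x^{(N)}$. It is *$\sigma$-regular* if
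$$m\,(x^{(i)}-g)=\sum_{j=1}^m M_j^{(i)}\qquad(i\in\mathcal G),$$
where $\|M^{(i)}_j\|\le\sigma$ and, given the past, the vectors $(M_j^{(i)})_{i\in\mathcal G}$ are centered and independent.

The *anchor* $x^\circ$ of a query is the report that is the center of a smallest ball containing more than $N/2$ reports (see Hsu and Sabato, 2016). If one honest agent is known, its report may serve as the anchor instead. We call these two cases, $f<N/2$ and $f<N$ with a known honest agent, *anchored*.

## 3 Proposed Algorithm

Let $\hat g(\theta)$ and $\hat B(\theta)$ be the usual estimators of $\nabla J(\theta)$ and $\nabla^2J(\theta)$, each computed from a fresh trajectory. Agents run the recursion of Res-NHARPG, and they also re-estimate one old gradient per epoch.

> **Algorithm 1: Self-audited policy gradient**
>
> Input: $\theta_0=\theta_1$, $\kappa$, $t_0$. Set $x_0^{(i)}=0$. In round $t=1,2,\dots$:
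> 1. Agent $i$ draws $\hat\theta$ uniformly from the segment $[\theta_{t-1},\theta_t]$ and reports
> $$x_t^{(i)}=\big(1-\tfrac1t\big)\big(x_{t-1}^{(i)}+\hat B(\hat\theta)(\theta_t-\theta_{t-1})\big)+\tfrac1t\,\hat g(\theta_t).$$
> 2. The server passes this query, of size $t$ and target $\nabla J(\theta_t)$, to Algorithm 2 and obtains an answer $d_t$.
> 3. It sets $\theta_{t+1}=\theta_t+\frac{\kappa}{t}\frac{d_t}{\|d_t\|}$. If $t<t_0$ or $d_t=0$, it sets $\theta_{t+1}=\theta_t$.
>
> For an audit of size $m$ with target $\nabla J(\theta)$, each agent reports the mean of $m$ fresh copies of $\hat g(\theta)$.

**Aggregation at the Server:** For $\eta\in(0,1/2]$, put
$$b=\lceil e^{5/\eta}\rceil,\quad h=\ln b+2,\quad p=\max\{2,\ln N\},\quad R=8\sqrt{\ln(N/\eta)},\quad \chi=\frac{\eta}{30pR^2}.$$
Let $\Pi$ be the projection onto the ball of radius $R$ about the origin, and let $\Psi(w)=\frac12\|w\|_p^2$ on $\mathbb R^N$.

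Epoch $k\ge0$ consists of the rounds $I_k=\{b^k,\dots,b^{k+1}-1\}$. It contains a query of size $t$ in each round $t$, and it ends with an *audit* query of size $m_k=\lceil\eta|I_k|\rceil$. Audit trajectories are spread evenly over the epoch, so an agent samples at most three trajectories per round.

> **Algorithm 2: Self-audited aggregation**
>
> Set $w_0=w_1=0\in\mathbb R^N$. The audit of epoch $0$ has the target of round $1$. In epoch $k$:
> 1. **Answer.** Let $u=\nabla\Psi(w_k)$. For each query, including the audit, compute
> $$y_i=\Pi\Big(\tfrac{\sqrt m}{\sigma}(x^{(i)}-x^\circ)\Big),\qquad \bar y=\tfrac1N\sum_iy_i,\qquad \hat y=\bar y+\sum_iu_i(y_i-\bar y),$$
> and answer $x^\circ+\frac{\sigma}{\sqrt m}\Pi\hat y$.
> 2. **Learn.** If $k\ge1$, let $\tilde d$ be the answer to this epoch's audit. Using the values $m,x^\circ,y_i,\hat y$ of the query selected in epoch $k-1$, set
> $$z=\Pi\Big(\tfrac{\sqrt m}{\sigma}(\tilde d-x^\circ)\Big),\qquad w_{k+1}=w_{k-1}-\chi\big(\langle\hat y-z,\;y_i-\bar y\rangle\big)_{i\le N}.$$
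> 3. **Select.** With fresh randomness, select round $t\in I_k$ with probability $1/(ht)$, and the audit with the remaining probability. The next audit has the target of the selected query.

We call $z$ the *label* of the selected query. Adversaries may lie during audits, so audits can themselves be audited.

## 4 Assumptions and Main Result

**Assumption 4.1.** $J$ is twice continuously differentiable. The estimators $\hat g$ and $\hat B$ are unbiased, with $\|\hat g\|\le G_g$ and $\|\hat B\|\le G_H$.

Fix a target value $J^\circ$. Let $\delta(\theta)=(J^\circ-J(\theta))_+$ and $\delta_t=\delta(\theta_t)$.

**Assumption 4.2.** There are $\beta\in[1,2]$ and $\tau,\Delta>0$ such that $\delta_1\le\Delta/2$ and
$$\delta(\theta)^{1/\beta}\le\tau\|\nabla J(\theta)\|\qquad\text{whenever }\delta(\theta)\le\Delta .$$

**Comments on Assumptions 4.1–4.2:** The first holds for twice continuously differentiable policies with bounded rewards and a bounded Lipschitz score (Ganesh et al., 2024, Lemma C.1).

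Fisher non-degeneracy and compatible function approximation give the second with $\beta=1$. In that case $J^\circ=J^*-\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$, up to a truncation error exponentially small in $H$. The case $\beta=2$ is the Polyak–Łojasiewicz condition.

We impose the inequality only on a superlevel set of $J$. On all of $\mathbb R^d$ it would force $\delta\equiv0$, because a bounded smooth function has a minimizing sequence with vanishing gradients. See also arXiv:2612.38297 on the limitations of uniform Fisher non-degeneracy.

Set $\kappa=8\tau\Delta^{1-1/\beta}$ and $\sigma=2G_g+2\kappa G_H$. Given $\zeta\in(0,1)$, let $\Lambda_t=\sqrt{2\ln(4Nt^2/\zeta)}$. Let $t_0\ge16$ be the least integer such that
$$\sigma(6\Lambda_t+2R+1)/\sqrt t\le(\Delta/2)^{1/\beta}/\tau\qquad\text{for all }t\ge t_0, \tag{1}$$
and put $t_1=Nt_0^2$. None of these quantities depends on $f$ or $T$.

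**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and run Algorithm 1 with $\eta=1/2$ in either anchored case. For every adversary there is an event $\mathcal A$ of probability at least $1-\zeta$ such that, for all $T>t_1$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t_1<t\le T}\delta_t^{2/\beta}\Big]\le C\tau^2\sigma^2\Big(\frac{\ln T}{N-f}+\frac{f^2}{N^2}\ln^2N\Big). \tag{2}$$
*If $\beta=1$, the right side also bounds $T\,\mathbb E[\mathbf 1_{\mathcal A}\delta_T^2]$. If $f\le N/3$, the variant in Appendix A.6 satisfies the same bounds with $f/N$ in place of $f^2N^{-2}\ln^2N$.*

For $\beta=1$, this includes the last-iterate rate of Ganesh et al. (2024), up to logarithms and the burn-in. For $\beta=2$, the sum is the regret of the iterates $\theta_t$. Audit trajectories count as samples, but their rewards are not part of this regret.

**Remark 4.4 (Speedup at most time scales).** Let $D_k=\{2^k,\dots,2^{k+1}-1\}$. Say that scale $k$ has *speedup $M$* if it contributes at most $\tau^2\sigma^2/M$ to the left side of (2). Up to a constant, this is the usual guarantee for $M$ honest agents.

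By (2), at most $CM(K/n+\alpha^2\ln^2N)$ of the scales between $t_1$ and $2^K$ fail to have speedup $M$. Taking $M=cn$ gives linear speedup outside one percent of the first $K$ scales and $O(f^2\ln^2N/N)$ further scales.

Theorem 4.3 rests on a guarantee for the aggregator that does not involve RL.

**Theorem 4.5.** *Run Algorithm 2 on $\sigma$-regular queries in either anchored case. The targets may depend on earlier answers. In round $t$, let $g_t$ be the target, $d_t$ the answer, and $\bar x_t$ the mean of the honest reports. Then, for all $T$,*
$$\mathbb E\sum_{t\le T}\|d_t-g_t\|^2\le\mathbb E\sum_{t\le T}\|\bar x_t-g_t\|^2+C\sigma^2\Big(\frac{\eta\ln T+1/\eta}{N-f}+\frac{f^2}{N^2}\cdot\frac{\ln^2(N/\eta)}{\eta^3}\Big).$$

Since $\eta$ is arbitrary, this yields sharp constants.

**Corollary 4.6.** *Fix $N$ and $f<N/2$.*

*(a) Policy evaluation. Suppose that each honest agent observes one independent return in $[-1,1]$ per round, from an unknown law with mean $\mu$. As $T\to\infty$,*
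$$\inf_{\rm protocols}\ \sup_{\rm laws,\ adversaries}\ \mathbb E\sum_{t\le T}(\hat\mu_t-\mu)^2=(1+o(1))\frac{\ln T}{N-f}.$$

*(b) Local optimization. Let Assumption 4.1 hold and let $\eta\le1/4$. Suppose the server knows a closed convex set $U$ containing a stationary point $\theta^*$, and a matrix $A\succ0$ with $(1-\eta)A\preceq-\nabla^2J\preceq(1+\eta)A$ on $U$. Then a protocol that asymptotically uses $1+\eta$ trajectories per agent and round achieves*
$$\limsup_{T\to\infty}\frac{\mathbb E\sum_{t\le T}(J(\theta^*)-J(\theta_t))}{\ln T}\le\frac{\sup_{\theta\in U}\operatorname{tr}\big(A^{-1}\operatorname{Cov}\hat g(\theta)\big)+C\eta G_g^2\|A^{-1}\|}{2(N-f)} .$$

If the covariance is continuous, then as $U$ shrinks and $\eta\to0$, the bound in (b) tends to the constant of averaged stochastic approximation (Polyak and Juditsky, 1992) run by the honest agents alone.

We now turn to lower bounds. In policy evaluation, call a protocol *memoryless* if honest messages depend only on the sender's samples and $\hat\mu_t$ depends only on the messages of round $t$. Any $(f,\lambda)$-resilient aggregator applied to running means is memoryless.

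**Theorem 4.7.** *There is a family of MDPs and a parametrization satisfying Assumptions 4.1 and 4.2, with $\beta=2$ and absolute constants, for which the following holds. Let $1\le f<N/2$, and consider any protocol using at most three trajectories per agent and round.*

*(a) For all $T_1\ge1$ and $T\ge2T_1$, some MDP and adversary give*
$$\mathbb E\sum_{T_1<t\le T}\delta_t\ge c\Big(\frac{\ln(T/T_1)}{N-f}+\frac{f^2}{N^2}\Big).$$

*(b) For any $K$ consecutive scales, some MDP and adversary give $\mathbb E\sum_{t\in D_k}\delta_t\ge c\alpha^2/(K\ln N)$ on at least $K/6$ of them.*

*Both bounds remain true when the expectation is restricted to any event of probability at least $0.9$. In addition:*

*(c) Every memoryless protocol for policy evaluation has worst-case cumulative squared error at least $c\alpha^2\ln T$.*

| Result | Range | Cumulative error |
|---|---|---|
| Optimal fixed-horizon rates, summed (up to logarithms) | $f<N/2$ | $(1/N+\alpha^2)\ln T$ |
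| Theorem 4.3 | anchored | $O(\ln T/n+\alpha^2\ln^2N)$ |
| Theorem 4.3, variant | $f\le N/3$ | $O(\ln T/n+\alpha)$ |
| Theorem 4.7(a), $\beta=2$ | $f<N/2$ | $\Omega(\ln T/n+\alpha^2)$ |

*Table 1: Problem constants and the burn-in are omitted.*

**Remark 4.8.** Part (b) shows that an adversary can hold the speedup below $M$ for $\Omega(M\alpha^2/\ln N)$ scales, whenever this number is at least a constant. The additive term in Remark 4.4 is therefore optimal up to logarithms in $N$. Our gain over the fixed-horizon rate grows only like $\ln T$ until it reaches $f^2/N$, and part (a) shows that it cannot grow faster.

## 5 Proof Outline for Theorems 4.3 and 4.5

**Key step:** If the server learned past targets, online regression would teach it weights that cancel the adversaries. Its only labels, however, are its own answers to audits, which are attacked too. This circle can be closed because an audit is much larger than the query it checks. Label errors are then a small multiple of the total error that we want to bound, so they can be absorbed into it.

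**Detailed Outline:** For each query, define
$$y^*=\tfrac{\sqrt m}{\sigma}(g-x^\circ),\qquad \xi_i=\tfrac{\sqrt m}{\sigma}(x^{(i)}-g),\qquad\varepsilon=\Pi\hat y-y^* .$$
Thus $\varepsilon$ is the normalized error of the answer. Let $\bar\xi$ and $\bar y_{\mathcal G}$ be the means of $\xi_i$ and $y_i$ over $\mathcal G$.

Fix $K=\lfloor\log_bT\rfloor$. For a quantity $X$ attached to queries, put
$$[X]^2=\sum_{k=0}^K\mathbb E\,\|X(\text{query selected in epoch }k)\|^2 .$$
This is an $L^2$ norm. The label of the query selected in epoch $K$ affects no answer in epochs $0,\dots,K$. In the analysis we therefore replace that label by $\Pi y^*$.

**1. The weights learn from arbitrary labels.** Let $v=\hat y-z$ and $v^*=\bar y_{\mathcal G}-z$.

**Lemma 5.1.** $[v]\le(1+\eta)[v^*]+3\alpha/\sqrt\chi$.

**2. The labels are accurate relative to the answers.**

**Lemma 5.2.** $[z-\Pi y^*]\le\frac\eta6[\varepsilon]$.

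Together these bound $[\varepsilon]$ by $(1+\eta)[\bar\xi]+3\alpha/\sqrt\chi+\frac\eta2[\varepsilon]$ and a small clipping error. Rearranging gives Theorem 4.5.

**3. Obtaining the final bound.** Let $e_t=\|d_t-\nabla J(\theta_t)\|$.

**Lemma 5.3.** *On an event $\mathcal A$ of probability at least $1-\zeta$, for all $T>t_1$,*
$$\sum_{t_1<t\le T}\delta_t^{2/\beta}\le C\tau^2\Big(\sum_{t\le T}e_t^2+\frac{\sigma^2\ln T}{N}\Big).$$
*If $\beta=1$, the right side also bounds $T\delta_T^2$.*

The full proofs are in Appendix A.

## 6 Summary

Over an entire run, a fixed set of adversaries can do about as much extra damage as it can do at a single horizon. Self-audited aggregation therefore restores linear speedup in the long run, even when almost half of the agents lie. The worst-case complexity at one prescribed horizon is unchanged.

Our results are theoretical, and we have not optimized the constants. It remains open to remove the factor $\ln^2N$ when $f=o(N)$, and to prove a matching cumulative lower bound for $\beta<2$.

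## A Proof details

### A.1 Preliminaries

Fix a $\sigma$-regular query and let $\Xi=\max_{i\in\mathcal G}\|\xi_i\|$. Orthogonality of the increments gives
$$\mathbb E\|\bar\xi\|^2\le1/n. \tag{3}$$
A sum of $m$ martingale differences of norm at most $1$ in a Hilbert space has norm at least $x\sqrt m$ with probability at most $2e^{-x^2/2}$ (Pinelis, 1994, Theorem 3.5). Hence
$$\mathbb P(\Xi\ge x)\le2Ne^{-x^2/2}. \tag{4}$$

**The anchor.** Suppose that more than $N/2$ reports satisfy $\|\xi_i\|\le x$. In normalized units, a ball of radius $2x$ around any of them contains them all. The anchor's ball therefore has radius at most $2x$. It contains one of these reports, since two majorities intersect. Thus $\|y^*\|\le3x$.

In particular $\|y^*\|\le3\Xi$ when $f<N/2$. This bound also holds when the anchor is a known honest report.

**Clipping.** Let $o=(4\Xi-R)_+$. For honest $i$ we have $y_i=\Pi(\xi_i+y^*)$ and $\|\xi_i+y^*\|\le4\Xi$. Therefore
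$$\|\bar y_{\mathcal G}-y^*\|\le\|\bar\xi\|+o,\qquad\|y^*-\Pi y^*\|\le o. \tag{5}$$
By (4),
$$\mathbb E\,o^2\le16\int_0^\infty 4Nx\,e^{-R^2/32-x^2/2}\,dx=\frac{64\eta^2}{N}. \tag{6}$$

**Selection.** Let $\varpi_k=h-\sum_{t\in I_k}1/t$, which lies in $[1,2]$. If $X$ is determined before the selection is made, then
$$h[X]^2=\sum_{t<b^{K+1}}\frac{\mathbb E\|X(\text{round }t)\|^2}{t}+\sum_{k\le K}\varpi_k\,\mathbb E\|X(\text{audit }k)\|^2. \tag{7}$$
This applies to $\varepsilon$, $\bar\xi$ and $o$. The norms used below are finite, since $\|\varepsilon\|\le R+3\Xi$ and each $w_k$ is bounded.

### A.2 Proof of Lemma 5.1

Since $\sum_i(y_i-\bar y)=0$, both $u^*=\mathbf 1_{\mathcal G}/n$ and $u^*=-\mathbf 1_{\mathcal G^c}/n$ satisfy
$$\bar y+\sum_iu_i^*(y_i-\bar y)=\bar y_{\mathcal G}.$$
Choose the one with the smaller $\ell_1$ norm, so that $\|u^*\|_1=\min\{1,f/n\}\le2\alpha$.

Let $P(w)=\Psi(w)-\langle u^*,w\rangle$. Then $P(0)=0$ and $P(w)\ge\frac12\|w\|_p^2-2\alpha\|w\|_p\ge-2\alpha^2$.

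For the query selected in epoch $k$, let $a_i=\langle v,y_i-\bar y\rangle$, so that $w_{k+2}=w_k-\chi a$. We have
$$\|a\|_p\le2RN^{1/p}\|v\|\le2eR\|v\|,\qquad\langle\nabla\Psi(w_k)-u^*,a\rangle=\langle v,v-v^*\rangle .$$
For $p\ge2$, the standard smoothness inequality reads $\Psi(w+a)\le\Psi(w)+\langle\nabla\Psi(w),a\rangle+\frac{p-1}2\|a\|_p^2$. Since $2e^2pR^2\chi\le\eta/2$, it gives
$$P(w_{k+2})-P(w_k)\le-\chi\big((1-\eta/2)\|v\|^2-\langle v,v^*\rangle\big).$$

Sum over $k\le K$. The left side telescopes along even and odd $k$, and its total is at least $-4\alpha^2$. Taking expectations and using Cauchy–Schwarz,
$$(1-\eta/2)[v]^2\le[v][v^*]+4\alpha^2/\chi .$$
Solving this quadratic inequality proves the lemma. ∎

### A.3 Proof of Lemma 5.2

Let $k<K$. The query selected in epoch $k$ has size at most $b^{k+1}$. Audit $k+1$ has the same target and size at least $\eta(b-1)b^{k+1}$. Since $\Pi$ is nonexpansive,
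$$\|z-\Pi y^*\|^2\le\frac{\|\varepsilon(\text{audit }k+1)\|^2}{\eta(b-1)} .$$
For $k=K$ the left side is zero by our convention. Summing and using (7),
$$[z-\Pi y^*]^2\le\frac{h}{\eta(b-1)}[\varepsilon]^2\le\frac{\eta^2}{36}[\varepsilon]^2 .$$
The last step uses $36x^3(5x+2)\le e^{5x}-1$ for $x=1/\eta\ge2$. ∎

### A.4 Proof of Theorem 4.5

Because $\Pi z=z$, we have $\|\Pi\hat y-z\|\le\|v\|$. The triangle inequality, (5) and Lemma 5.2 give
$$[\varepsilon]\le[v]+\tfrac\eta6[\varepsilon]+[o],\qquad[v^*]\le[\bar\xi]+2[o]+\tfrac\eta6[\varepsilon]. \tag{8}$$
With Lemma 5.1, this yields
$$(1-\eta/2)[\varepsilon]\le(1+\eta)[\bar\xi]+5[o]+3\alpha/\sqrt\chi .$$
Squaring and using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$,
$$h[\varepsilon]^2\le(1+C\eta)\,h[\bar\xi]^2+\frac{Ch}{\eta}\Big([o]^2+\frac{\alpha^2}\chi\Big). \tag{9}$$

Let $O_T=\sigma^{-2}\,\mathbb E\sum_{t\le T}\|\bar x_t-g_t\|^2$. By (3), $O_T\le(1+\ln T)/n$. Equations (3), (6) and (7) give
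$$\sigma^{-2}\,\mathbb E\sum_{t\le T}\|d_t-g_t\|^2\le h[\varepsilon]^2,\qquad h[\bar\xi]^2\le O_T+\frac{h+2(K+1)}n,\qquad[o]^2\le\frac{64\eta^2(K+1)}N .$$
Here $h/n$ covers the rounds of epoch $K$ after $T$.

Finally, $h\le C/\eta$, $K\le\eta(\ln T)/5$ and $1/\chi\le C\ln^2(N/\eta)/\eta$. Substituting these bounds into (9) proves the theorem. ∎

### A.5 Proofs of Lemma 5.3 and Theorem 4.3

**Regularity.** As in Ganesh et al. (2024), the recursion gives $t(x_t^{(i)}-\nabla J(\theta_t))=\sum_{j\le t}M_j^{(i)}$ for honest $i$, where
$$M_j^{(i)}=\hat g(\theta_j)-\nabla J(\theta_j)+(j-1)\big(\hat B(\hat\theta)(\theta_j-\theta_{j-1})-\nabla J(\theta_j)+\nabla J(\theta_{j-1})\big).$$
These vectors are conditionally centered because $\hat\theta$ is uniform on the segment, and they are conditionally independent across honest agents. Since $(j-1)\|\theta_j-\theta_{j-1}\|\le\kappa$, their norms are at most $\sigma$. Audits average fresh bounded estimates, so all queries are $\sigma$-regular.

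**One step.** Write $s=1/\beta$ and $\tilde e_t=2e_t+\sigma/t$. The gradient is $G_H$-Lipschitz, $\kappa G_H\le\sigma/2$, and $\langle\nabla J(\theta_t),d_t/\|d_t\|\rangle\ge\|\nabla J(\theta_t)\|-2e_t$. Hence, for $t\ge t_0$,
$$J(\theta_{t+1})-J(\theta_t)\ge\frac\kappa t\Big(\max\{\|\nabla J(\theta_t)\|,\|\nabla J(\theta_{t+1})\|\}-\tilde e_t\Big). \tag{10}$$
If $d_t=0$, the right side is nonpositive and (10) still holds.

**The iterates stay in the superlevel set.** Let $\mathcal A$ be the event that $\Xi\le\Lambda_t$ in every round $t$. By (4), $\mathbb P(\mathcal A)\ge1-\zeta$. On $\mathcal A$ we have $e_t\le\sigma(3\Lambda_t+R)/\sqrt t$. By (1), it follows that $\tilde e_t\le(\Delta/2)^s/\tau$ for $t\ge t_0$.

If $\Delta/2\le\delta_t\le\Delta$, then (10) gives $\delta_{t+1}\le\delta_t$. If $\delta_t<\Delta/2$, the increase is at most $\kappa\tilde e_t/t\le8\Delta/t\le\Delta/2$. So $\delta_t\le\Delta$ for all $t$.

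**Potential.** Let $\Phi_t=\delta_t^{1+s}/((1+s)\Delta^{1-s})$. Then $\Phi_t\le\frac23\delta_t^{2s}$. Convexity, (10) and Assumption 4.2 at $\theta_{t+1}$ give
$$\Phi_{t+1}-\Phi_t\le\frac{\delta_{t+1}^s(\delta_{t+1}-\delta_t)}{\Delta^{1-s}}\le-\frac8t\,\delta_{t+1}^s(\delta_{t+1}^s-\tau\tilde e_t)\le-\frac4t\big(\delta_{t+1}^{2s}-\tau^2\tilde e_t^2\big).$$

Let $\omega_t=\min\{1,t/t_1\}$, and note that $(t+1)\omega_{t+1}-t\omega_t\le3\omega_t$. Then
$$(t+1)\omega_{t+1}\Phi_{t+1}-t\omega_t\Phi_t\le-2\omega_t\delta_{t+1}^{2s}+4\omega_t\tau^2\tilde e_t^2 .$$
Summing from $t_0$ to $T-1$ and using $\theta_{t_0}=\theta_1$,
$$T\Phi_T+2\sum_{t_1<t\le T}\delta_t^{2s}\le\frac{t_0^2}{t_1}\delta_1^{2s}+32\tau^2\sum_{t\le T}e_t^2+8\tau^2\sigma^2\sum_{t\ge1}\frac{\omega_t}{t^2}.$$

The first term on the right is at most $\tau^2G_g^2/N$. The last sum is at most $(2+\ln t_1)/t_1\le C\ln T/N$. For $\beta=1$ we have $\Phi_T=\delta_T^2/2$. This proves Lemma 5.3.

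Taking expectations and applying Theorem 4.5 and (3) proves Theorem 4.3 for Algorithm 2. ∎

### A.6 The variant without logarithmic loss

Let $f\le N/3$. Keep the epochs, majority anchor, labels and selection of Algorithm 2 with $\eta=1/2$, but take $R=20$. Use unclipped vectors $y_i=\frac{\sqrt m}{\sigma}(x^{(i)}-x^\circ)$, and set $\ell_i=\|y_i\|^2/R^2$ and $\chi=1/(8R^2)$.

The states $w_k$ are now probability vectors, with $w_0$ and $w_1$ uniform. For a query of epoch $k$, define the probability vector $w^\lambda$ by $w^\lambda_i\propto w_{k,i}e^{-\lambda\ell_i}$. There are two cases.

- **Case 1: $\sum_iw^1_i\ell_i>1$.** Put $\lambda=1$ and $\hat y=0$. If the query is selected, set $w_{k+2}=w^1$.
- **Case 2: otherwise.** Take the least $\lambda\in[0,1]$ with $\sum_iw_i^\lambda\ell_i\le1$, and put $\hat y=\sum_iw_i^\lambda y_i$. If the query is selected, set $w_{k+2,i}\propto w_i^\lambda e^{-a_i-a_i^2/2}$, where $a_i=\chi\langle v,y_i\rangle$.

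In both cases $\|\hat y\|\le R$. The proofs of Lemmas 5.2 and 5.3 are unchanged.

**Honest energy.** Let $Q=\frac1n\sum_{i\in\mathcal G}\|\xi_i\|^2$. Expanding the squares gives $Q\le1+Y$, where
$$Y=\frac{2}{nm\sigma^2}\sum_{i\in\mathcal G}\sum_{j\le m}\Big\langle\sum_{l<j}M_l^{(i)},M_j^{(i)}\Big\rangle .$$
The summands are orthogonal, so $\mathbb EY^2\le2/n$. Hence $\mathbb E(Q-4)_+\le\mathbb EY^2/12\le1/(6n)$.

More than $3n/4\ge N/2$ honest agents have $\|\xi_i\|\le2\sqrt Q$. By A.1, $\|y^*\|\le6\sqrt Q$. The honest mean $\ell^*$ of the $\ell_i$ is therefore at most $49Q/400\le Q/8$. Moreover, (5) and hence (8) hold with $o=6\sqrt{(Q-4)_+}$.

**Potential.** Let $P(w)=\mathrm{KL}(\mathbf 1_{\mathcal G}/n\,\|\,w)\ge0$, which starts at $\ln(N/n)\le2\alpha$. For $0\le\lambda'<\lambda$, the derivative of $\ln\sum_iw_{k,i}e^{-\lambda'\ell_i}$ in $\lambda'$ is at most $-1$. So passing from $w_k$ to $w^\lambda$ changes $P$ by at most
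$$\lambda(\ell^*-1)\le-\lambda/2+(\ell^*-\tfrac12)_+ .$$

In Case 1 we have $\|v\|\le R$, so $-\lambda/2\le-\chi\|v\|^2/2$.

In Case 2 we use $e^{x-x^2/2}\le1+x+x^2/2$, which holds for all real $x$. It shows that the further update changes $P$ by at most
$$\chi\langle v,v^*-v\rangle+\tfrac12\chi^2R^2\|v\|^2(\ell^*+1).$$

Since $\|v\|\le2R$, both cases give
$$P(w_{k+2})-P(w_k)\le-\chi\big(\tfrac12\|v\|^2-\|v\|\|v^*\|\big)+2(\ell^*-\tfrac12)_+ .$$
Summing as in A.2 yields $[v]\le2[v^*]+C\sqrt{\alpha+(K+1)/n}$. By (8), $[\varepsilon]^2\le C(\alpha+(K+1)/n)$. Equation (7) and Lemma 5.3 now give the last claim of Theorem 4.3. ∎

### A.7 Proof of Corollary 4.6

**(a)** Agents report running means. For audit $k$, they report the mean of $m_k$ of their samples from that epoch, so no extra samples are needed. These queries are $2$-regular. Theorem 4.5 bounds the asymptotic coefficient of $\ln T$ by $(1+C\eta)/n$ for every $\eta$.

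For the converse, let the adversaries be silent and let the returns be $\pm1$. Give $\mu$ the prior with density proportional to $\cos^2(\pi\mu/2a)$ on $[-a,a]$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the expected Fisher information and the prior's information. Thus
$$\mathbb E(\hat\mu_t-\mu)^2\ge\Big(\frac{nt}{1-a^2}+\frac{\pi^2}{a^2}\Big)^{-1}.$$
Sum over $t$, divide by $\ln T$, and let $T\to\infty$ and then $a\to0$.

**(b)** Change variables so that $A=I$. Agents report the running mean of $\hat g(\theta_j)$, whose target is $g_t=\frac1t\sum_{j\le t}\nabla J(\theta_j)$. To audit $g_t$, they average copies of $\hat g(\theta_j)$ with fresh uniform $j\le t$. All queries are regular with $\sigma^2=4G_g^2\|A^{-1}\|$, written in terms of the original $A$.

The server starts in $U$ and sets
$$\theta_{t+1}=\mathrm{proj}_U\Big(\frac1t\sum_{j\le t}\theta_j+d_t\Big).$$
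The map $\theta\mapsto\theta+\nabla J(\theta)$ fixes $\theta^*$ and is $\eta$-Lipschitz on $U$. So $q_t=\|\theta_t-\theta^*\|$ satisfies
$$q_{t+1}\le\|d_t-g_t\|+\frac\eta t\sum_{j\le t}q_j .$$
By Hardy's inequality, taking running means at most doubles the $\ell_2$ norm. Therefore
$$(1-2\eta)\Big(\sum_{t\le T}q_t^2\Big)^{1/2}\le q_1+\Big(\sum_{t\le T}\|d_t-g_t\|^2\Big)^{1/2}.$$

We also have $J(\theta^*)-J(\theta_t)\le\frac{1+\eta}2q_t^2$ and $\mathbb E\|\bar x_t-g_t\|^2\le\sup_U\operatorname{tr}\operatorname{Cov}\hat g/(nt)$. This trace is at most $\sigma^2$. Theorem 4.5 completes the proof. ∎

### A.8 Proof of Theorem 4.7

**The family.** Take $H=2$, $\gamma=1/2$ and actions $\pm1$. The initial state $s_0\in\{\pm1\}$ has mean $\mu\in[-1/8,1/8]$, and the second state records $a_0$. The two rewards are $s_0a_0$ and $-a_0a_1$.

Let $\pi_\theta(a\mid s)\propto e^{a\theta}$ and $\theta_1=0$. With $J^\circ=\max_\theta J=\mu^2/2$,
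$$J(\theta)=\mu\tanh\theta-\tfrac12\tanh^2\theta,\qquad\delta(\theta)=\tfrac12(\tanh\theta-\mu)^2 .$$
If $\delta\le1/32$, then $|\tanh\theta|\le3/8$ and $\sqrt\delta\le|J'|$. So the assumptions hold with $\beta=2$, $\tau=1$ and $\Delta=1/32$.

An agent learns about $\mu$ only through its sequence of initial states, which we call its *tape*. Our adversaries follow the protocol on false tapes. One sample has KL divergence at most $2(\mu-\mu')^2$ between means $\mu$ and $\mu'$. By Pinsker's inequality, $j$ samples have total variation distance at most $\sqrt j\,|\mu-\mu'|$.

Let $\varrho=\alpha/20$. A *random attack* corrupts each agent independently with probability $\varrho$, and is abandoned if more than $f$ agents are drawn. By Markov's inequality, it is abandoned with probability at most $1/20$.

**Pairing.** Draw $\mu$ uniformly from $[-1/8,1/8]$. Given $0<x\le1/8$, choose $x'\in[x/2,x]$ with $1/(8x')$ an integer, and split the interval into pairs $\{\mu,\mu+x'\}$. Suppose that within each pair the observation laws are at distance at most $0.1$. Then any estimate of $\mu$ errs by at least $x/4$ with probability at least $0.45$.

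For tapes of length $j$, a random attack makes this argument apply with $x=\varrho/\sqrt j$. This is the usual contamination argument (Chen et al., 2018). The two tape laws $P,P'$ are within distance $\varrho$, so $(1-\varrho)\max\{P,P'\}$ has mass at most $1$. Complete it to a probability measure. That measure is a $\varrho$-contamination of both $P$ and $P'$, so the two observation laws differ only through abandonment.

**(a)** First let $f$ fixed agents use tapes independent of $\mu$. Pairing with $x=0.1/\sqrt{3nt}$ shows that, for each $t$, $\delta_t\ge c/(nt)$ with probability at least $0.45$. The prior is the same for all $t$, so summing gives the first term.

Next use the random attack with $j=6T_1$. For each $t\in(T_1,2T_1]$, it gives $\delta_t\ge c\alpha^2/T_1$ with probability at least $0.45$. Summing gives the second term.

The larger of the two terms is at least half their sum. Restricting to an event of probability $0.9$ only changes $0.45$ to $0.35$.

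**(b)** Let the scales be $k_0,\dots,k_0+K-1$. Draw independent uniform signs $\epsilon_k$ for these scales and put
$$\mu=a\sum_k\epsilon_k2^{-k/2},\qquad a^2=\frac{\varrho^2}{1728K\ln(20N)} .$$
Then $|\mu|\le4a\le1/8$.

Let $P$ be the honest tape law. Let $Q$ be the law under which the samples are independent and those of rounds in $D_k$ have mean $a\sum_{j<k}\epsilon_j2^{-j/2}$. Thus $Q$ hides $\epsilon_k$ until scale $k$ has ended.

For $k\ge k_0$, the means under $P$ and $Q$ differ by at most $4a2^{-k/2}$ on $D_k$. Before scale $k_0$ they differ by at most $4a2^{-k_0/2}$, and after the last scale they agree. The squared differences, summed over all samples, are therefore at most
$$S=96Ka^2=\frac{\varrho^2}{18\ln(20N)}.$$

Under $P$, the log-likelihood ratio $L=\ln(dP/dQ)$ has mean at most $2S\le\varrho/2$. It is a sum of independent terms whose squared ranges add up to at most $9S$. Hoeffding's inequality gives
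$$P(L>\varrho)\le e^{-\varrho^2/(18S)}=\frac1{20N}.$$

The measure $Q-(1-\varrho)P|_{\{L\le\varrho\}}$ is nonnegative. Normalize it, and let the corrupted agents of a random attack draw their tapes from it. A similar truncation is used by Luo and Gao (2024). Before abandonment, each tape is within distance $1/(20N)$ of $Q$. All tapes together are therefore within $0.1$ of $Q^{\otimes N}$.

Under $Q^{\otimes N}$, for $t\in D_k$, the iterate $\theta_t$ is independent of $\epsilon_k$ given the other signs. So $\delta_t\ge a^22^{-k}/2$ with probability at least $1/2$. Under the attack, and within any event of probability $0.9$, this probability is at least $0.3$.

Average over $t\in D_k$ and over the $K$ scales, and fix signs for which the average is at least $0.3$. At least $K/6$ scales then have average at least $0.15$. Each of them contributes at least $0.075a^2\ge c\alpha^2/(K\ln N)$.

**(c)** Let the returns be $\pm1$ with mean $\mu$, and draw the corrupted set once. In round $t$, each corrupted agent draws a new false tape from the pairing attack with $j=t$ and sends the corresponding message. A memoryless server cannot compare messages across rounds. Hence $\mathbb E(\hat\mu_t-\mu)^2\ge c\alpha^2/t$ for every $t$, under one prior and one adversary. Summing over $t$ proves the claim. ∎
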